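# Exact inference without a pseudo tree: randomized time quasi-polynomial in the smallest static AND/OR graph of a strictly positive model

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimal AND/OR graph of a graphical model can be exponentially smaller than its treewidth suggests. Searching it requires the right pseudo tree, which the primal graph does not reveal. We show that for strictly positive models with rational weights the pseudo tree is not needed. One randomized algorithm computes the partition function exactly, with high probability, in time $L^{O(\log w)}$. Here $L$ is the input length and $w$ is the least width (nodes per variable) of an AND/OR graph for the model, over all static pseudo trees. Arities and domain sizes are unrestricted, and no decomposition is given or constructed. We also obtain quasi-polynomial bounds against dynamic orderings that follow few pseudo trees, and against all dynamic orderings for pairwise models with bounded domains. The same algorithm solves #SAT on formulas of ps-width $w$ in randomized time $L^{O(\log 2w)}$ without a decomposition. Positivity cannot be dropped from the main theorem unless NP = RP.

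*Keywords:* AND/OR search; Graphical models; Exact inference; Pseudo trees; Moment closure; Model counting

## 1. Introduction

Markov random fields, Bayesian networks and constraint networks describe a function of many variables as a product of simple factors. Exact algorithms for these models usually work in two stages. They first choose a decomposition, such as an elimination order or a pseudo tree, and then compute along it. When cost is measured by treewidth, the first stage is a problem about the primal graph and is well understood.

Dechter and Mateescu [1] identified a finer measure. Given a pseudo tree, the *context minimal* AND/OR graph merges the subproblems that the primal graph shows to be equal, and its size is exponential in the induced width. The *minimal* AND/OR graph merges all equivalent subproblems. It can have polynomial size even when the primal graph is complete. Its size depends on the numbers in the tables, so a good pseudo tree for it cannot be chosen from the graph. This leaves a basic question. If a model has a small minimal AND/OR graph under *some* pseudo tree, is inference on that model easy?

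In this paper we answer the question for strictly positive models with rational weights, up to a quasi-polynomial. If some pseudo tree gives an AND/OR graph with at most $w$ nodes per variable, a randomized algorithm computes the partition function exactly in time $L^{O(\log w)}$ (Theorem 18). This is polynomial for bounded $w$ and quasi-polynomial whenever the graph has polynomial size. The algorithm is told neither $w$ nor the tree. We know of no earlier bound, valid for all strictly positive models with a polynomial size minimal graph, that is subexponential in the number of variables.

The method also covers two kinds of dynamic ordering on strictly positive models (Theorems 21 and 22). With determinism the main theorem fails unless NP = RP, but it remains true if width is measured after the zeros are softened (Theorem 24). In particular, no decomposition is needed to count, in randomized quasi-polynomial time, the models of a formula of polynomial ps-width or the dominating sets of a graph of bounded mim-width (Theorem 26 and Corollary 27).

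The algorithm deforms a random product distribution into the given model. Along the way it follows all marginals on $O(\log w)$ variables, as power series in the deformation parameter. Their derivatives involve larger marginals. If a narrow AND/OR graph exists, each larger marginal is the one missing entry of a singular matrix of smaller ones, and can be recovered exactly.

Several ingredients come from earlier work. Hierarchies of equations for marginals in a coupling parameter go back to Kirkwood [2], who closed them approximately. Expansion around a trivial model underlies Barvinok's approximation method [3]. Completing a moment matrix by a rank condition is the flat extension idea of Curto and Fialkow [4]. That generic low rank objects are determined by data of logarithmic order is known from identity testing [5,6] and from hidden Markov models [7]. Our contribution is an exact closure that can be computed without the decomposition and loses no precision in the power series. It applies because the AND/OR graphs of a positive model survive along the whole deformation.

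Section 2 gives definitions. Section 3 translates AND/OR graphs into rank conditions. Section 4 develops the closure, and Section 5 presents the algorithm. Section 6 treats dynamic orderings and determinism. Section 7 compares the method with other schemes, and Section 8 concludes. Proofs are collected in Appendix A.

## 2. Preliminaries

**Notations.** The variables are $X_1,\dots,X_n$, with domains $D_i$ of size between 2 and $k$. A *literal* is a pair $\langle X_i,a\rangle$ with $a\in D_i$, and $N=\sum_i|D_i|$ is the number of literals. A *partial assignment* is a set of literals on distinct variables. Full assignments are written $x$, and $x_A$ is the restriction of $x$ to a set $A$ of variables. We write $[\tau\subseteq x]$ for the indicator that $x$ extends $\tau$. Logarithms are binary, and $0^0=1$.

**Definition 1** *(graphical model).* A *graphical model* is a list of partial assignments $\tau_j$, called *features*, with rational *weights* $\theta_j\ge0$. Its universal function and partition function are
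$$F(x)=\prod_j\theta_j^{[\tau_j\subseteq x]},\qquad Z=\sum_xF(x).$$
It is *strictly positive* if every $\theta_j>0$, and *pairwise* if every $|\tau_j|\le2$. Its length in bits is $L$, and we assume $L\ge N$.

A table gives one feature per entry. A weighted clause gives a single feature, its falsifying assignment, however long the clause is.

We define AND/OR graphs so as to include the dynamic orderings of [1, Section 5.5].

**Definition 2** *(AND/OR graph).* An *AND/OR graph* is a rooted acyclic graph with alternating OR and AND nodes.

1. An OR node is labeled by a variable $X$ and has a *scope* $U$, a set of variables containing $X$. The root is an OR node whose scope contains all variables.
2. For each value $a$ of $X$, this node has at most one weighted arc to an AND node labeled $\langle X,a\rangle$.
3. The children of that AND node are OR nodes whose scopes partition $U\setminus\{X\}$.

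An assignment $x$ selects a *solution subtree* by taking the arc that agrees with $x$ at each OR node and all children at each AND node. The graph *represents* $F$ if $F(x)$ is the product of the selected weights, and is 0 when a required arc is missing.

A solution subtree contains exactly one OR node per variable. It therefore induces a rooted tree $\mathcal T(x)$ on the variables.

**Definition 3** *(size, width, static graph).* The *size* of an AND/OR graph is its number of nodes. Its *width* is the largest number of nodes, OR and AND together, labeled by one variable. It *follows $P$ pseudo trees* if $\mathcal T(x)$ takes at most $P$ values. It is *static* if it follows one.

The context minimal, merge minimal and unify minimal graphs of [1] are all static. We do not require the tree to be a pseudo tree of the given primal graph. Our bounds thus also hold against the graphs of every equivalent model.

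**Example 4.** Take binary variables and a factor $2^{x_ix_j}$ for every pair $i<j$. The treewidth is $n-1$, and every context minimal graph has exponential size. But the subproblem below a partial assignment depends only on which variables are assigned and how many of them equal 1. So there is a static graph of width $O(n)$.

All algorithms below are randomized. "In time $T$" means that with probability at least $1-2^{-L}$ the algorithm stops within $T$ bit operations and its answer is correct.

## 3. From AND/OR graphs to rank

A partition $(A,B)$ of the variables turns a function $G$ into a matrix with entries $G(x_A,x_B)$. Its rank is the *rank of $G$ across $A$*. A *rectangle* is the product of a set of rows and a set of columns. For polynomial entries, rank is taken over the field of rational functions.

**Definition 5** *(tree rank).* A *decomposition tree* of a set is a rooted binary tree whose leaves are its elements. A *cluster* is the set of leaves below a node. A function has *tree rank at most $w$* if, for some decomposition tree of the variables, its rank across every cluster is at most $w$.

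Low rank alone need not survive a change in the weights. We therefore replace the weights by monomials in a way that keeps every multiplicative relation among them.

**Definition 6** *(formal model).* A *formal model* consists of features $\tau_j$ and integers $e_{pj}$, for $1\le p\le r$, such that $E_p(x)=\sum_je_{pj}[\tau_j\subseteq x]$ is nonnegative for all $x$. It defines
$$\mathbf F(x)=\prod_{p=1}^r z_p^{E_p(x)},\qquad \mathbf Z=\sum_x\mathbf F(x)\in\mathbb Z[z_1,\dots,z_r].$$
An *instance* is a formal model together with a point $q\in\mathbb Z^r$, and asks for $\mathbf Z(q)$. We write $\Lambda$ for any upper bound on its length, with all literals listed and the $e_{pj}$ written in unary.

**Proposition 7** *(lifting).* *From a strictly positive model one can compute in polynomial time an instance $(\mathbf F,q)$ and an integer $Q>0$ such that:*

1. *$\mathbf F(x)$ evaluated at $q$ equals $Q\,F(x)$ for all $x$;*
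2. *$\mathbf F$ has rank one on every rectangle on which $F$ has rank one.*

We call $\mathbf F$ the *lift* of the model.

**Proposition 8** *(rank of the lift).* *Suppose a strictly positive model has an AND/OR graph of width $w$ that follows $P$ pseudo trees. Then its lift is a sum of at most $P$ functions with values in $\mathbb Z[z_1,\dots,z_r]$, each of tree rank at most $w$.*

## 4. Exact moment closure

### 4.1. A path from a product distribution

Fix an instance $(\mathbf F,q)$ and a positive integer $c_\ell$ for each literal $\ell$. These integers will be random. For an indeterminate $t$, put
$$c_\ell(t)=c_\ell+t(1-c_\ell),\qquad q_p(t)=1+t(q_p-1),$$
$$G(x)=\prod_{\ell\in x}c_\ell(t)\prod_p q_p(t)^{E_p(x)}.\tag{1}$$
At $t=0$ this is a product of unary factors. At $t=1$ it is the function we want to sum.

**Definition 9** *(moments).* The *moment* of a set $\sigma$ of literals is $\mu(\sigma)=\sum_{x\supseteq\sigma}G(x)$. It is 0 if $\sigma$ gives two values to one variable.

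Each moment is an integer polynomial in $t$ of degree at most $\Delta=n+\sum_{p,j}|e_{pj}|$. The value of $\mu(\emptyset)$ at $t=1$ is $\mathbf Z(q)$.

**Proposition 10** *(evolution).* *For every partial assignment $\sigma$,*
$$\mu(\sigma)\big|_{t=0}=\prod_{\ell\in\sigma}c_\ell\prod_{X_i\text{ not assigned by }\sigma}\ \sum_{a\in D_i}c_{\langle X_i,a\rangle},\tag{2}$$
*and, as formal power series,*
$$\frac{d\mu(\sigma)}{dt}=\sum_\ell\frac{1-c_\ell}{c_\ell(t)}\,\mu(\sigma\cup\{\ell\})+\sum_{j,p}\frac{e_{pj}(q_p-1)}{q_p(t)}\,\mu(\sigma\cup\tau_j).\tag{3}$$

If the right side of (3) is known modulo $t^m$, then $\mu(\sigma)$ is known modulo $t^{m+1}$. So it remains to compute large moments from small ones *at the same precision*.

### 4.2. Moment matrices

**Definition 11** *(moment matrix, closure).* Let $\sigma$ be a partial assignment, and let $\alpha,\gamma\subseteq\sigma$ be disjoint sets of the same size $h\ge1$. Put $\kappa=\sigma\setminus(\alpha\cup\gamma)$. The *moment matrix* $M(\sigma;\alpha,\gamma)$ is the $2^h\times2^h$ matrix with entries
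$$M[\alpha',\gamma']=\mu(\kappa\cup\alpha'\cup\gamma'),\qquad\alpha'\subseteq\alpha,\quad\gamma'\subseteq\gamma.$$
We list row $\alpha$ and column $\gamma$ last, and call their common entry $\mu(\sigma)$ the *corner*.

An instance is *$K$-closed* if the following holds for all choices of the $c_\ell$. For every partial assignment $\sigma$ and every $\rho\subseteq\sigma$ with $|\rho|=K$, some moment matrix $M(\sigma;\alpha,\gamma)$ with $\alpha,\gamma\subseteq\rho$ has rank at most $2^h-3$.

**Proposition 12** *(closure at logarithmic order).* *If $\mathbf F$ has tree rank at most $w$, then every instance $(\mathbf F,q)$ is $K$-closed for $K=3\lceil\log(w+3)\rceil$.*

There are at most $3^K$ choices of $\alpha$ and $\gamma$ inside $\rho$, so we can try them all. Choices made for different sets $\rho$ need not come from a common tree. This is why the algorithm never has to find one.

### 4.3. Completing a moment matrix

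Low rank by itself does not determine the corner.

**Example 13.** On $K$ binary variables, the function $1+\varepsilon(-1)^{x_1+\dots+x_K}$ has tree rank at most 2. All its marginals on fewer than $K$ variables are independent of $\varepsilon$.

The random unary factors remove such coincidences. A second difficulty is that we see the matrices only over the ring $R_m=\mathbb Q[t]/(t^m)$, where a nonsingular matrix may look singular. We need a completion rule that is valid over $R_m$ itself.

The *rank over $R_m$* of a matrix is the least inner dimension of a factorization into two matrices over $R_m$. For a vector $v$ over $R_m$, let $v(0)$ be its vector of constant terms.

**Proposition 14** *(rank modulo $t^m$).* *Let $M$ be an $s\times s$ matrix over $R_m$.*

1. *Its rank is $s-\dim_{\mathbb Q}\{v(0):Mv=0\}$. In particular, the rank is computable in polynomial time.*
2. *Changing one entry changes the rank by at most one.*
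3. *If $M$ is the reduction of a matrix over $\mathbb Q[t]$, its rank is at most the rank of that matrix.*

**Definition 15** *(test and completion).* Write a moment matrix modulo $t^m$ as
$$M=\begin{pmatrix}M_0&b\\a^{\mathsf T}&d\end{pmatrix},$$
where $d$ is the corner. It *passes the test* if the matrix obtained by replacing $d$ with 0 has rank at most $2^h-2$ over $R_m$. A *completion* is a value $u^{\mathsf T}b$, where $u$ is any solution over $R_m$ of $u^{\mathsf T}M_0=a^{\mathsf T}$.

Neither the test nor the completion uses $d$.

**Theorem 16** *(exact completion).* *Fix any instance and any $\sigma,\alpha,\gamma,m$. Draw the $c_\ell$ independently and uniformly from $\{1,\dots,C\}$. With probability at least $1-2h/C$, the following holds. If $M(\sigma;\alpha,\gamma)$ passes the test modulo $t^m$, then a completion exists, and every completion equals $\mu(\sigma)$ modulo $t^m$.*

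The theorem makes no assumption about width. Width is needed only to guarantee that some matrix passes the test.

## 5. Solving reasoning problems

### 5.1. The algorithm

Long features are handled one literal at a time. Order the literals within each feature. Let $\mathcal P$ be the list of all single literals and all nonempty prefixes of features. For $\pi\in\mathcal P$, let $\pi^-$ be $\pi$ without its last literal.

**Algorithm 1.** MOMENT-CLOSURE

*Input:* an instance $(\mathbf F,q)$ of length at most $\Lambda$. *Output:* $\mathbf Z(q)$.

For $K=1,2,3,\dots$ make the following attempt.

1. Let $C$ be the least power of two with $C\ge8^\Lambda(12N)^K$. Draw fresh $c_\ell\in\{1,\dots,C\}$.
2. Use (2) to compute $\mu(\sigma)$ modulo $t$ for all partial assignments with $|\sigma|<K$.
3. For $m=1,\dots,\Delta$, perform two steps.
   - EXTEND. Take each $\pi\in\mathcal P$, shortest first, and each partial assignment $\sigma$ consistent with $\pi$ such that $|\sigma|<K$. Put $\rho=(\pi\cup\sigma)\setminus\pi^-$.
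     - If $|\rho|<K$, then $\mu(\pi\cup\sigma)=\mu(\pi^-\cup\rho)$ is already known modulo $t^m$.
     - If $|\rho|=K$, find $\alpha,\gamma\subseteq\rho$ such that $M(\pi\cup\sigma;\alpha,\gamma)$ passes the test modulo $t^m$. Record a completion as $\mu(\pi\cup\sigma)$. If no matrix passes, or the chosen one has no completion, abandon the attempt.
   - ADVANCE. Use (3) to compute $\mu(\sigma)$ modulo $t^{m+1}$ for all $|\sigma|<K$.
4. Return the value of $\mu(\emptyset)$ at $t=1$.

### 5.2. Complexity

**Theorem 17** *(correctness and complexity).* *On every instance, Algorithm 1 returns a wrong value with probability at most $2^{-\Lambda}$. On a $K$-closed instance, with probability at least $1-2^{-\Lambda}$ it returns $\mathbf Z(q)$ within $N^K2^{O(K)}\Lambda^{O(1)}$ bit operations.*

Combining this with Section 3 gives the main result.

**Theorem 18** *(inference without a pseudo tree).* *There is a randomized algorithm that, given only a strictly positive graphical model, computes $Z$ exactly in time*
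$$N^{3\lceil\log(w+3)\rceil}\,(wL)^{O(1)}\ \le\ L^{O(\log w)},$$
*where $w$ is the least width of a static AND/OR graph representing the model.*

**Corollary 19** *(belief updating and MPE).* *For strictly positive models, with $w$ as above, the probability of any evidence and all single-variable posterior marginals can be computed exactly in time $L^{O(\log w)}$. For $0<\varepsilon<1$, an assignment with $F(x)\ge(1-\varepsilon)\max F$ can be found in time $L^{O(\log w)}\varepsilon^{-O(1)}$.*

## 6. Dynamic orderings and determinism

### 6.1. Dynamic variable orderings

A dynamic graph need not give low rank across any one balanced cut. Closure requires only a small deficiency in rank, and a random split provides it. The argument adapts the random partition method of Raz [8], which has also been applied to sums of differently ordered branching programs [9].

**Proposition 20** *(closure for sums).* *Suppose $\mathbf F$ is a sum of $P$ polynomial-valued functions, each of tree rank at most $w$, possibly on different trees. Then every instance $(\mathbf F,q)$ is $K$-closed for some $K=O(\log^3(2Pw))$.*

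**Theorem 21** *(few pseudo trees).* *If a strictly positive model has an AND/OR graph of width $w$ that follows $P$ pseudo trees, the algorithm of Theorem 18 computes $Z$ in time $L^{O(\log^3(Pw))}$.*

This covers, for example, conditioning along an arbitrary decision tree with $P$ leaves and then choosing a separate pseudo tree at each leaf. For pairwise models the restriction on the number of trees can be removed.

**Theorem 22** *(pairwise models).* *If a strictly positive pairwise model has any AND/OR graph of size $S$, the algorithm of Theorem 18 computes $Z$ in time $L^{O(k\log S\log N)}$.*

### 6.2. Models with determinism

**Proposition 23** *(positivity cannot be dropped).* *If the time bound of Theorem 18 could be achieved for all models with nonnegative weights, then* NP = RP.

The obstacle is that a graph may be small only because its inconsistent subproblems have been pruned. Savings that do not depend on pruning remain available. To *soften* a model, replace every zero weight by one integer $\theta_*>1$ that is coprime to the numerators and denominators of the positive weights.

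**Theorem 24** *(softened width).* *The partition function of a model with nonnegative weights can be computed exactly in time $L^{O(\log w)}$, where $w$ is the least width of a static AND/OR graph for the softened model.*

The same principle applies to a width measure for CNF formulas due to Sæther, Telle and Vatshelle [10].

**Definition 25** *(ps-width).* Take a decomposition tree whose leaves are the variables and the clauses of a CNF formula. Each cluster divides the leaves into two sides. An assignment to the variables on one side satisfies some subset of the clauses on the other. The formula has *ps-width at most $w$* if, for some tree, at most $w$ subsets arise in this way for every cluster and each of its two sides.

**Theorem 26** *(#SAT without a decomposition).* *Given only a CNF formula of length $L$ and ps-width $w$, one can compute in time $L^{O(\log 2w)}$, for all $i$ and $j$, the number of assignments that falsify exactly $i$ clauses and set exactly $j$ variables to true. In particular, this gives the number of models and the MaxSAT value.*

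For a graph and a set $A$ of vertices, consider the bipartite graph formed by the edges leaving $A$. The graph has *mim-width at most $\eta$* if, for some decomposition tree of its vertices, the bipartite graph of every cluster has no induced matching with more than $\eta$ edges.

**Corollary 27** *(dominating sets).* *Given only an $n$-vertex graph of mim-width at most $\eta$, where $\eta\ge1$, one can count its dominating sets of every size in time $n^{O(\eta\log n)}$.*

## 7. Moment closure and other schemes

### 7.1. Relationship with Variable Elimination and context based search

These methods take time exponential in the induced width [1]. When the treewidth is small they are much faster than Algorithm 1. Theorem 18 matters when the minimal graph is far smaller than every context minimal graph, which is the situation that motivated AND/OR multi-valued decision diagrams [11]. Local consistency also works without a decomposition, for deciding constraint networks of bounded treewidth [12]. Algorithm 1 has the same feature, but it counts, and its parameter depends only on the universal function.

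### 7.2. Relationship with variable ordering

Optimizing the variable order of an OBDD is NP-hard [13], even within a constant factor [14]. Bhargava, Dutta, Ghosh and Tengse [15] prove hardness of order finding for read-once oblivious algebraic branching programs, and give algorithms for generic instances. In those problems the function comes with a tractable representation or with access to evaluations of its polynomial, so sums such as $Z$ are already available. Here computing $Z$ is the task, and no genericity of the input is assumed. Our algorithm produces no order, so it does not conflict with these hardness results.

### 7.3. Relationship with other width parameters

For some pairwise interactions, the information crossing a cut is governed by the rank of a coupling matrix. A decomposition can then be found by submodularity [16] and used for dynamic programming; see [17] for a recent application to partition functions. Theorem 18 needs no such special form of the interactions.

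The algorithm of [10] is polynomial in the ps-width, but takes a decomposition as input. So do the standard algorithms for domination problems on graphs of bounded mim-width [18,19], and recognizing mim-width at most a certain constant is NP-complete [20]. The closest precedent for Corollary 27 that we know is due to Bergougnoux, Korhonen and Razgon [21]. They solve Independent Set in quasi-polynomial time without a decomposition, on classes that include bounded mim-width, by a branching argument specific to that problem.

## 8. Conclusions

For a strictly positive model, the existence of a small static AND/OR graph is enough for exact inference in randomized quasi-polynomial time. Neither the pseudo tree nor the unifiable nodes have to be found. The graph is used only in the analysis, where it forces small matrices of marginals to be singular.

The result is a complexity bound, and we make no claim of practical efficiency. The algorithm stores all marginals of logarithmic order, so its memory use is also quasi-polynomial. We have not settled whether polynomial time or a deterministic algorithm is possible. Nor have we settled whether Theorem 18 extends to unrestricted dynamic orderings beyond the cases of Section 6.1.

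## Appendix A. Proofs

**Proof of Proposition 7 (lifting).** We use factor refinement [22]. List the numerators and denominators of the weights, omitting ones. While two entries $a,b$ have $g=\gcd(a,b)>1$, replace them by $a/g$, $g$ and $b/g$, again omitting ones. Each step at least halves the product of the list, so there are $O(L)$ steps. We end with pairwise coprime integers $q_p>1$ and expressions $\theta_j=\prod_pq_p^{e_{pj}}$, where $\sum_{p,j}|e_{pj}|=O(L)$.

Add the empty feature with exponents $b_p=\sum_j\max(0,-e_{pj})$. Then every $E_p$ is nonnegative, and claim 1 holds with $Q=\prod_pq_p^{b_p}$.

Suppose $F$ has rank one on a rectangle. For rows $y,y'$ and columns $v,v'$ of the rectangle,
$$F(y,v)F(y',v')=F(y,v')F(y',v).$$
A product of powers of pairwise coprime integers greater than 1 determines its exponents. Hence, for every $p$,
$$E_p(y,v)+E_p(y',v')=E_p(y,v')+E_p(y',v).$$
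All $2\times2$ minors of $\mathbf F$ on the rectangle therefore vanish. ∎

**Proof of Proposition 8 (rank of the lift).** By positivity, every assignment has a solution subtree. For each tree $\mathcal T$ that occurs, let $\mathbf F_{\mathcal T}$ equal $\mathbf F$ where $\mathcal T(x)=\mathcal T$, and 0 elsewhere. These functions sum to $\mathbf F$.

Turn $\mathcal T$ into a decomposition tree as follows. At each variable $X$, join the subtrees of its children one at a time, and then join the leaf $X$. Every cluster is then the set of all variables, a single variable, or the union of the subtrees of some children of one variable.

Across the first kind of cluster the rank is at most 1. Across the second it is at most the domain size. This is at most $w$, since each value labels an AND node.

Let $B$ be a cluster of the third kind, below the variable $X$, and let $A$ be its complement. Classify the assignments with $\mathcal T(x)=\mathcal T$ by the AND node of $X$ in their solution subtree. There are at most $w$ classes.

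Let $x,x'$ lie in the class of a node $a$, and put $y=(x_A,x'_B)$. The children of $a$ whose scopes lie in $B$ root subtrees that test exactly the variables of $B$. Outside these subtrees, the solution subtree of $y$ agrees with that of $x$. Inside them, it agrees with that of $x'$. So $y$ lies in the same class, and $F(y)$ is a factor depending on $x_A$ times a factor depending on $x'_B$.

Each class is thus a rectangle on which $F$ has rank one. By Proposition 7, $\mathbf F_{\mathcal T}$ has rank at most $w$ across $B$. ∎

**Proof of Proposition 10 (evolution).** At $t=0$ we have $G(x)=\prod_{\ell\in x}c_\ell$, which gives (2). The polynomials $c_\ell(t)$ and $q_p(t)$ have nonzero constant terms, so they are invertible as power series. Differentiating (1) gives
$$\frac{dG(x)}{dt}=G(x)\Bigl(\sum_\ell[\ell\in x]\frac{1-c_\ell}{c_\ell(t)}+\sum_{j,p}[\tau_j\subseteq x]\frac{e_{pj}(q_p-1)}{q_p(t)}\Bigr).$$
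Summing over $x\supseteq\sigma$ gives (3). ∎

**Proof of Proposition 12 (closure at logarithmic order).** Substituting $q_p(t)$ for $z_p$ preserves the vanishing of minors. Multiplying by unary factors only rescales rows and columns. So $G$ has tree rank at most $w$.

Let $h=\lceil\log(w+3)\rceil$, and mark the $3h$ variables of $\rho$. Walk down the decomposition tree, always to a child with the most marked variables, until at most $2h$ remain. The cluster $A$ reached contains more than $h$ marked variables, and its complement $B$ contains at least $h$. Choose $\alpha\subseteq\rho$ on $A$ and $\gamma\subseteq\rho$ on $B$, each of size $h$.

Write $G=\sum_{i=1}^wf_i(x_A)g_i(x_B)$. Then
$$M[\alpha',\gamma']=\sum_{i=1}^w\Bigl(\sum_{x_A\supseteq\kappa_A\cup\alpha'}f_i(x_A)\Bigr)\Bigl(\sum_{x_B\supseteq\kappa_B\cup\gamma'}g_i(x_B)\Bigr).$$
Hence $M$ has rank at most $w\le2^h-3$. ∎

**Proof of Proposition 14 (rank modulo $t^m$).** We use the following fact. Suppose a matrix over $\mathbb Q[t]$ has $s$ columns and rank at most $j$. Its image is a free module, so its kernel is a direct summand of $\mathbb Q[t]^s$ of rank at least $s-j$. The constant terms of its kernel vectors therefore span a space of dimension at least $s-j$.

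(1) Let $\nu=\dim\{v(0):Mv=0\}$. Suppose $M=M_1M_2$ with inner dimension $j$. Applying the fact to any polynomial matrix that reduces to $M_2$ gives $\nu\ge s-j$.

Conversely, choose $\nu$ kernel vectors with independent constant terms. Extend them to the columns of a square matrix $V$ with $V(0)$ invertible. Then $V$ is invertible over $R_m$, and $MV$ has $\nu$ zero columns. So $M=(MV)V^{-1}$ has rank at most $s-\nu$.

The equation $Mv=0$ is a rational linear system in $ms$ unknowns, so Gaussian elimination finds $\nu$.

(2) Rank is subadditive, and a matrix with one nonzero entry has rank one.

(3) Apply the fact to the polynomial matrix and use (1). ∎

**Proof of Theorem 16 (exact completion).** We first separate the random numbers attached to $\alpha\cup\gamma$ from the others. For a set $\beta$ of literals, write $c_\beta(t)=\prod_{\ell\in\beta}c_\ell(t)$. For $\alpha''\subseteq\alpha$ and $\gamma''\subseteq\gamma$, define
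$$W[\alpha'',\gamma'']=\sum_{\substack{x\supseteq\kappa\\x\cap(\alpha\cup\gamma)=\alpha''\cup\gamma''}}\frac{G(x)}{c_{\alpha''}(t)\,c_{\gamma''}(t)}.$$
By (1), $W$ does not depend on any $c_\ell$ with $\ell\in\alpha\cup\gamma$. Moreover,
$$M[\alpha',\gamma']=\sum_{\alpha''\supseteq\alpha'}\ \sum_{\gamma''\supseteq\gamma'}c_{\alpha''}(t)\,W[\alpha'',\gamma'']\,c_{\gamma''}(t).$$
That is, $M=Y_\alpha WY_\gamma^{\mathsf T}$, where $Y_\alpha[\alpha',\alpha'']=[\alpha'\subseteq\alpha'']\,c_{\alpha''}(t)$ and $Y_\gamma$ is defined likewise. Both matrices are triangular with units on the diagonal. So $M$ and $W$ have the same rank over $R_m$.

Condition on all $c_\ell$ with $\ell\notin\alpha\cup\gamma$. This fixes $W$. If $W$ has rank $2^h$ over $R_m$, then $M$ fails the test by Proposition 14(2), and there is nothing to prove.

Otherwise, by Proposition 14(1), we can fix a vector $v$ with $Wv=0$ and $v(0)\ne0$. The vector $v^*=(Y_\gamma^{\mathsf T})^{-1}v$ satisfies $Mv^*=0$. By Möbius inversion, its last coordinate is
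$$v^*[\gamma]=\sum_{\gamma''\subseteq\gamma}(-1)^{|\gamma\setminus\gamma''|}\frac{v[\gamma'']}{c_{\gamma''}(t)}.$$
The constant term of this coordinate, multiplied by $\prod_{\ell\in\gamma}c_\ell$, is
$$\sum_{\gamma''\subseteq\gamma}v(0)[\gamma'']\prod_{\ell\in\gamma\setminus\gamma''}(-c_\ell).$$
Since $v(0)\ne0$, this is a nonzero polynomial of degree at most $h$ in the numbers $c_\ell$, $\ell\in\gamma$, which are still random. By the Schwartz–Zippel lemma it vanishes with probability at most $h/C$. The same argument applies to $W^{\mathsf T}$.

So with probability at least $1-2h/C$, the matrix $M$ has both a right and a left kernel vector whose last coordinate is a unit of $R_m$. Rescale these coordinates to $-1$. The left vector shows that $u^{\mathsf T}M_0=a^{\mathsf T}$ has a solution. The right vector gives $y$ with $b=M_0y$ and $d=a^{\mathsf T}y$. For every solution $u$,
$$u^{\mathsf T}b=u^{\mathsf T}M_0y=a^{\mathsf T}y=d.\qquad∎$$

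**Proof of Theorem 17 (correctness and complexity).** Consider the attempt with parameter $K$. There are at most $\Lambda$ choices of $\pi$, $N^K$ of $\sigma$, $3^K$ of $(\alpha,\gamma)$ and $\Lambda$ of $m$. Apply Theorem 16 to the true moment matrix for each choice. Since $2h\le K$, the probability that its conclusion fails for some choice is at most
$$\Lambda^2(3N)^K\,K/C\ \le\ 2^{-\Lambda}2^{-K}.$$
Summing over $K$, with probability at least $1-2^{-\Lambda}$ it never fails. Assume this from now on.

*Correctness.* We show by induction that every recorded value is correct. At the start of round $m$, the moments with $|\sigma|<K$ are known modulo $t^m$. When $\pi$ is processed, all moments $\mu(\pi^-\cup\rho')$ with $|\rho'|<K$ are known to that precision, because $\pi^-$ is empty or was processed earlier.

We always have $|\rho|\le K$. If $|\rho|=K$, each entry of $M(\pi\cup\sigma;\alpha,\gamma)$ other than the corner has the form $\mu(\pi^-\cup\rho')$ with $\rho'\subsetneq\rho$, and so is known. If the matrix passes the test, Theorem 16 shows that a completion exists and is correct.

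After EXTEND, all moments on the right side of (3) are known modulo $t^m$. The coefficient of $t^m$ in $\mu(\sigma)$ is $1/m$ times the coefficient of $t^{m-1}$ on that side. So ADVANCE is correct. After round $\Delta$ the polynomial $\mu(\emptyset)$ is known in full. An attempt that is not abandoned therefore returns $\mathbf Z(q)$.

*Termination.* Suppose the instance is $K$-closed. For every $\rho$ met in attempt $K$, some moment matrix has rank at most $2^h-3$. By parts (3) and (2) of Proposition 14, it passes the test. So the algorithm stops no later than attempt $K$. Every instance is $(n+1)$-closed, vacuously.

*Time.* The absolute values of the coefficients of a moment sum to at most
$$N^n(2C)^n\prod_p(|q_p|+2)^{\Delta}.$$
So every recorded value has $(K\Lambda)^{O(1)}$ bits. The same holds for the series multiplying the moments in (3), truncated at order $\Delta$. Each test or completion is rational linear algebra in dimension at most $\Lambda2^K$. There are at most $\Lambda^2(3N)^K$ tests in attempt $K$. Summing over the attempts up to $K$ gives the bound. ∎

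**Proof of Theorem 18 (inference without a pseudo tree).** Compute $(\mathbf F,q)$ and $Q$ by Proposition 7. Run Algorithm 1 with a bound $\Lambda\ge L$ that is polynomial in $L$, and divide the result by $Q$. By Proposition 8 with $P=1$, the lift has tree rank at most $w$. Proposition 12 and Theorem 17 give the claim. ∎

Some proofs below make polynomially many calls to Algorithm 1. There we increase $\Lambda$ polynomially, so that the total failure probability stays below $2^{-L}$.

**Proof of Corollary 19.** To condition a formal model on evidence, delete the features that contradict it and remove the evidence literals from the rest. This takes submatrices, so tree rank does not increase. Hence every conditioned sum can be computed within the bound of Theorem 18. The required probabilities are ratios of such sums.

For MPE, let $\beta=\lceil n\ln k/\varepsilon\rceil$. Evaluating the lift at the point with coordinates $q_p^\beta$ gives conditioned sums of $F^\beta$, up to the factor $Q^\beta$. The instance length grows by a factor $O(\beta)$. Assign the variables in turn, each time choosing a value with the largest conditioned sum. The result satisfies
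$$F(x)^\beta\ge k^{-n}\sum_yF(y)^\beta\ge k^{-n}(\max F)^\beta.$$
So $F(x)\ge e^{-\varepsilon}\max F\ge(1-\varepsilon)\max F$. ∎

**Proof of Proposition 20 (closure for sums).** As in Proposition 12, $G$ is a sum of $P$ functions of tree rank at most $w$. Put $\lambda=\lceil\log 2w\rceil$ and $b=(32\lambda)^2$. Let $s$ be the least positive integer with
$$Pe^{-s/8}<\frac1{2bs+1}.\tag{4}$$
Put $h=bs$ and $K=2h$. Then $s=O(\log 2Pw)$ and $K=O(\log^3 2Pw)$. Mark the $K$ variables of $\rho$.

*Blocks.* Consider one summand $H$ and its decomposition tree. While at least $b$ marked variables remain, choose a minimal cluster containing at least $b$ of them, and remove all its remaining variables as a *block*. By minimality, each block has fewer than $2b$ marked variables. The number $u$ of blocks therefore satisfies $s\le u\le2s$. The variables left over form one further set.

The function $H$ has rank at most $w$ across the first block. Choosing a basis of rows writes $H$ as a sum of at most $w$ terms. Each term is a function of that block times a restriction of $H$ to the other variables. Restriction does not increase rank across any cluster, so we can repeat this for the later blocks. Thus $H$ is a sum of at most $w^u$ products, with one factor for each block and one for the leftover set.

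*Rank for a fixed split.* Split $\rho$ into $\alpha$ and $\gamma$, each of size $h$. Suppose the $i$-th of these $u+1$ sets contains $a_i$ variables of $\alpha$ and $g_i$ variables of $\gamma$. Each product contributes to $M(\sigma;\alpha,\gamma)$ a Kronecker product of matrices of dimensions $2^{a_i}\times2^{g_i}$. So the contribution of $H$ has rank at most
$$w^{u}\prod_i2^{\min(a_i,g_i)}\ \le\ w^{2s}\,2^{\,h-\frac12\sum_i|a_i-g_i|}.\tag{5}$$

*A random split.* Put each literal of $\rho$ into $\alpha$ or $\gamma$ independently with probability $1/2$. In a block, $a_i-g_i$ takes any given value with probability at most $1/\sqrt b=1/(32\lambda)$. Its parity is fixed, so at most $16\lambda$ of its possible values have absolute value below $16\lambda$. Hence $|a_i-g_i|\ge16\lambda$ with probability at least $1/2$, independently for different blocks.

By Hoeffding's inequality, at least $s/4$ of the first $s$ blocks have this property, except with probability at most $e^{-s/8}$. The split has $|\alpha|=|\gamma|$ with probability at least $1/(K+1)$. By (4), some equal split has at least $s/4$ such blocks in each of the $P$ summands.

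For that split, (5) is at most $2^{2s(\lambda-1)}2^{h-2\lambda s}=2^{h-2s}$. Since $P<e^{s/8}$, the moment matrix has rank at most $P\,2^{h-2s}\le2^{h-1}\le2^h-3$. ∎

**Proof of Theorem 21 (few pseudo trees).** Combine Propositions 7, 8 and 20 with Theorem 17. ∎

**Proof of Theorem 22 (pairwise models).** Call an AND node *rare* if it lies in the solution subtree of a uniformly random assignment with probability less than $1/S$. By a union bound, some assignment $x^*$ meets no rare node. Build a decomposition tree from $\mathcal T(x^*)$ as in Proposition 8. We bound the rank of the lift across its clusters. For single variables it is at most $k$.

Let $B$ be a union of scopes of children of an AND node $a$ met by $x^*$, and let $A$ be its complement. Whether $x$ meets $a$ depends only on $x_A$. The rows $F(x_A,\cdot)$ for which it does are proportional to one another. So some class of proportional rows has probability at least $1/S$.

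Let $\Gamma$ be the additive group of real functions of $x_B$, modulo constants. The model is pairwise, so there are maps $\phi_i:D_i\to\Gamma$ such that two rows are proportional exactly when they have the same value of
$$\Phi(x_A)=\sum_{X_i\in A}\phi_i(x_i).$$
Let $\mathcal R$ contain the lexicographically first assignment attaining each value of $\Phi$.

Say that $\mathcal R$ *shatters* a set $I$ of coordinates if there are two-element sets $D'_i\subseteq D_i$ such that every pattern in $\prod_{i\in I}D'_i$ occurs in a member of $\mathcal R$. In that case these $2^{|I|}$ patterns have distinct sums $\sum_{i\in I}\phi_i(x_i)$. Otherwise we could replace the later of two such patterns by the earlier one in a member of $\mathcal R$, contradicting its choice.

For uniform $x_A$, let $J=\{i\in I:x_i\in D'_i\}$. Conditioned on $J$ and the values outside $J$, there are $2^{|J|}$ equally likely completions, with distinct values of $\Phi$. Every value of $\Phi$ thus has probability at most
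$$\mathbb E\,2^{-|J|}=\prod_{i\in I}\bigl(1-1/|D_i|\bigr)\le e^{-|I|/k}.$$
It follows that $|I|\le k\ln S$.

Natarajan's lemma [23] states that a set of vectors with at most $n$ coordinates and $k$ values per coordinate, which shatters no set of more than $d$ coordinates, has at most $(nk^2)^d$ members. So there are at most $(nk^2)^{k\ln S}$ classes of proportional rows. Each class, taken with all columns, is a rectangle on which $F$ has rank one. By Proposition 7, the lift has tree rank at most $(nk^2)^{k\ln S}$. Now apply Proposition 12 and Theorem 17. ∎

**Proof of Proposition 23.** Write a CNF formula as a model with one feature of weight 0 per clause. If the formula has at most one solution, it has a static AND/OR graph of width at most 2: a single path, or a root with no arcs. The assumed algorithm would distinguish no solutions from exactly one in randomized polynomial time. By the theorem of Valiant and Vazirani [24], this gives NP ⊆ BPP, and hence NP = RP. ∎

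**Proof of Theorem 24 (softened width).** In Proposition 7, take $\theta_*$ as one of the $q_p$, and obtain the others from the positive weights. The indeterminate $z_*$ of $\theta_*$ has exponent 1 on each softened feature and 0 elsewhere, so its offset $b_*$ is 0. The lift does not depend on the choice of $\theta_*$, and has tree rank at most $w$ by Proposition 8.

Evaluate it at $z_*=0$, with the other coordinates of $q$ unchanged. This gives $Q$ times the original function $F$. Proposition 12 and Theorem 17 apply at every integer point. ∎

**Proof of Theorem 26 (#SAT without a decomposition).** Let $E_1(x)$ be the number of falsified clauses and $E_2(x)$ the number of true variables. Both are sums of feature indicators, so $\mathbf F=z_1^{E_1}z_2^{E_2}$ is a formal model.

Take a tree witnessing ps-width $w$, and a cluster with variables $A$ and clauses $\mathcal A$. Let $B$ and $\mathcal B$ be the remaining variables and clauses. Group the assignments $x_A$ by the set of clauses of $\mathcal B$ they satisfy. Group the assignments $x_B$ by the set of clauses of $\mathcal A$ they satisfy. This partitions the matrix into at most $w^2$ rectangles.

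Within one rectangle, the number of falsified clauses of $\mathcal A$ depends only on $x_A$, and the number of falsified clauses of $\mathcal B$ depends only on $x_B$. Also $E_2$ is a sum over the two sides. So $\mathbf F$ has rank one on the rectangle.

Deleting the clause leaves gives a decomposition tree of the variables, on which $\mathbf F$ has tree rank at most $w^2$. By Proposition 12 and Theorem 17, we can evaluate $\mathbf Z$ on the grid $\{0,\dots,L\}^2$ in time $L^{O(\log 2w)}$. Interpolation gives its coefficients, which are the required counts. ∎

**Proof of Corollary 27.** Use one variable per vertex, and one clause per vertex requiring a true variable in its closed neighborhood. In a tree witnessing mim-width $\eta$, replace each vertex by two sibling leaves, its variable and its clause. Clusters that are single leaves give at most two subsets in Definition 25.

Any other cluster corresponds to a partition $(A,B)$ of the vertices. The clauses of $B$ satisfied by choosing $U\subseteq A$ are those of the neighbors of $U$ in $B$. Following [18], take $U$ minimal with a given neighborhood in $B$. Each vertex of $U$ then has a neighbor in $B$ that is adjacent to no other vertex of $U$. These edges form an induced matching across the cut, so $|U|\le\eta$. Hence at most $(n+1)^\eta$ subsets arise, and the same holds with the sides exchanged.

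The ps-width is therefore at most $(n+1)^\eta$, and Theorem 26 applies. ∎

## References

[1] R. Dechter, R. Mateescu, AND/OR search spaces for graphical models, Artificial Intelligence 171 (2007) 73–106.

[2] J.G. Kirkwood, Statistical mechanics of fluid mixtures, Journal of Chemical Physics 3 (1935) 300–313.

[3] A. Barvinok, Combinatorics and Complexity of Partition Functions, Springer, 2016.

[4] R.E. Curto, L.A. Fialkow, Solution of the truncated complex moment problem for flat data, Memoirs of the American Mathematical Society 119 (568) (1996).

[5] M. Agrawal, C. Saha, N. Saxena, Quasi-polynomial hitting-set for set-depth-Δ formulas, in: Proceedings of STOC, 2013.

[6] M.A. Forbes, R. Saptharishi, A. Shpilka, Hitting sets for multilinear read-once algebraic branching programs, in any order, in: Proceedings of STOC, 2014.

[7] Q. Huang, R. Ge, S. Kakade, M. Dahleh, Minimal realization problems for hidden Markov models, IEEE Transactions on Signal Processing 64 (2016).

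[8] R. Raz, Multi-linear formulas for permanent and determinant are of super-polynomial size, Journal of the ACM 56 (2) (2009).

[9] P. Chatterjee, D. Kush, S. Saraf, A. Shpilka, Lower bounds for set-multilinear branching programs, in: Proceedings of CCC, 2024.

[10] S.H. Sæther, J.A. Telle, M. Vatshelle, Solving #SAT and MaxSAT by dynamic programming, Journal of Artificial Intelligence Research 54 (2015) 59–82.

[11] R. Mateescu, R. Dechter, R. Marinescu, AND/OR multi-valued decision diagrams (AOMDDs) for graphical models, Journal of Artificial Intelligence Research 33 (2008) 465–519.

[12] V. Dalmau, P.G. Kolaitis, M.Y. Vardi, Constraint satisfaction, bounded treewidth, and finite-variable logics, in: Proceedings of CP, 2002.

[13] B. Bollig, I. Wegener, Improving the variable ordering of OBDDs is NP-complete, IEEE Transactions on Computers 45 (1996) 993–1002.

[14] D. Sieling, The nonapproximability of OBDD minimization, Information and Computation 172 (2002) 103–138.

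[15] V. Bhargava, P. Dutta, S. Ghosh, A. Tengse, The complexity of order-finding for ROABPs, arXiv:2411.18981, 2024.

[16] S. Oum, P. Seymour, Approximating clique-width and branch-width, Journal of Combinatorial Theory, Series B 96 (2006) 514–528.

[17] B. Cheng, F. Pan, Exact maximum likelihood decoding beyond treewidth via rank-decomposition dynamic programming, arXiv:2609.39556, 2026.

[18] R. Belmonte, M. Vatshelle, Graph classes with structured neighborhoods and algorithmic applications, Theoretical Computer Science 511 (2013) 54–65.

[19] B.-M. Bui-Xuan, J.A. Telle, M. Vatshelle, Fast dynamic programming for locally checkable vertex subset and vertex partitioning problems, Theoretical Computer Science 511 (2013) 66–76.

[20] B. Bergougnoux, É. Bonnet, J. Duron, Mim-width is paraNP-complete, in: Proceedings of ICALP, 2025.

[21] B. Bergougnoux, T. Korhonen, I. Razgon, New width parameters for independent set: One-sided-mim-width and neighbor-depth, in: Proceedings of WG, 2023.

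[22] E. Bach, J. Driscoll, J. Shallit, Factor refinement, Journal of Algorithms 15 (1993) 199–222.

[23] B.K. Natarajan, On learning sets and functions, Machine Learning 4 (1989) 67–97.

[24] L.G. Valiant, V.V. Vazirani, NP is as easy as detecting unique solutions, Theoretical Computer Science 47 (1986) 85–93.
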